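# Global and Exact Multi-Constraint Extremum Seeking Without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an extremum seeking (ES) law for nonconvex programs with an unknown objective and unknown inequality and equality constraints. None of its design constants has to be small or large. From every initial point, the applied input converges to the set of Karush–Kuhn–Tucker (KKT) points, each constraint stays within a vanishing envelope, and all inequalities hold strictly after a finite time. If the KKT point is unique, a global $\mathcal{KL}$ estimate holds with no residual. This strengthens the semiglobal practical guarantees of Williams, Cortés and Scheinker. We also treat unbounded feasible sets, which they left open. An Osgood growth condition is sufficient, and every growth rate that violates it admits a problem that no algorithm can solve safely.

## I. Introduction

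Many systems must be optimized online from measurements of their cost and constraints. Every trial input is applied to the system, so the constraints matter throughout the search. The smoothness bounds needed to tune an optimizer are usually no better known than the gradients.

When gradients are available, the safe gradient flow of Allibhoy and Cortés [1] solves such problems. It chooses its velocity by a quadratic program (QP) that makes constraint violations decay at a rate $\alpha$.

Williams, Cortés and Scheinker [18] insert gradient estimates into this QP to obtain Generalized Multi-Constraint ES (GMC-ES). They assume a constraint qualification, a unique KKT point $\theta^*$, and compact constraint levels. Their Theorem 4, given with a proof idea, asserts that

$$\|\hat\theta(t)-\theta^*\|\le\beta(\|\hat\theta(t_0)-\theta^*\|,s)+\nu,\qquad g_i(\theta(t))\le g_i(\theta(t_0))e^{-\alpha s}+O(\delta),\tag{1}$$

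and likewise for $|h_j|$. Here $\theta$ is the input, $\hat\theta$ is its undithered part, and $s$ is a slow time. Three constants must lie below thresholds that depend on the unknown problem, the initial set, $\nu$ and $\delta$. The constraint filters must start near the true gradients.

**Contributions:** Our main result, Theorem 3, concerns a new law, Envelope ES. It removes both residuals in (1), the smallness conditions, and the need for initial gradient information. It also gives convergence when there are many KKT points. A change of law is necessary, since the constant dither of GMC-ES prevents $\theta(t)$ from converging. We replace compactness by a growth condition, prove that it is sharp (Theorem 2), and show that it also suffices for GMC-ES itself (Theorem 4). The key observation is that a barrier with moving walls dissipates at a rate bounded by the optimal value of the QP, although the QP is never solved.

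**Literature (constrained ES, barriers, vanishing dithers):** Safe ES [19] gives practical guarantees for one inequality and allows unbounded sets under an angle condition. The designs in [2], [11] use convexity. The logarithmic barrier scheme [16] keeps one constraint strictly satisfied from a safe start and converges locally and practically, after sequential tuning. The nonsmooth ES of [17] handles constraints through sufficiently large penalty weights. Safe zeroth-order methods such as [8] need a strictly feasible start and known smoothness constants.

Several of our ingredients are known. Placing the cost in the dither phase is due to [14], and we average by integration by parts as in [3]. For unconstrained problems, state-dependent vanishing amplitudes appear in [7], and an adaptive dither that avoids tuning appears in [15]. The inverse barrier is classical [5]. Shrinking relaxations of the constraints are used with known derivatives in [4], [9], and prescribed envelopes come from funnel control [10]. The value of the QP is already used as an analysis tool in [1].

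## II. Preliminaries on Stability

We write $[z]_+=\max\{z,0\}$, and vector inequalities are componentwise. Dots denote derivatives in $t$ and primes denote derivatives in $s$, almost everywhere if necessary. We use two standard facts. For the first see the proof of [12, Proposition 2.5]; the second is a case of [6, Lemma 7.20].

**Proposition 1 ($\mathcal{KL}$ criterion).** Consider a family of functions $y:[0,\infty)\to[0,\infty)$, each assigned a size $R\ge0$. Suppose that, for every $\Delta$, those with $R\le\Delta$ are uniformly bounded and tend to zero uniformly. Suppose also that $\sup_s y(s)\to0$ uniformly as $R\to0$. Then $y(s)\le\beta(R,s)$ for a single $\beta\in\mathcal{KL}$.

**Proposition 2 (Robustness).** Let $F$ be continuous, and let all solutions of $x'=F(x)$ satisfy $\|x(s)-x^*\|\le\beta(\|x(0)-x^*\|,s)$ with $\beta\in\mathcal{KL}$. Let $\mathbb B$ be the closed unit ball. For any $\Delta,\nu>0$ there is $\gamma>0$ such that solutions of $x'\in F(x+\gamma\mathbb B)+\gamma\mathbb B$ with $\|x(0)-x^*\|\le\Delta$ satisfy the same bound with $\nu$ added.

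**Organization:** Section III studies the safe gradient flow through an inequality that the ES law will also satisfy. Section IV contains the design and the main theorem, and Section V gives an example.

## III. Stability of the Safe Gradient Flow

### A. The Value Function

We study the program

$$\min f(\theta)\quad\text{subject to}\quad g(\theta)\le0,\quad h(\theta)=0,\tag{2}$$

with $\theta\in\mathbb R^n$, $m$ inequalities and $l$ equalities. All functions have locally Lipschitz derivatives. Stack the constraints as $c=(g,h,-h)\in\mathbb R^N$, and let

$$v(\theta)=\max_i[c_i(\theta)]_+,\qquad \mathcal C_r=\{\theta:v(\theta)\le r\}.$$

Fix $\alpha>0$ and define

$$W(\theta)=\min_\xi\Big\{\nabla f(\theta)^\top\xi+\tfrac12\|\xi\|^2:\ \nabla c_i(\theta)^\top\xi+\alpha c_i(\theta)\le0\ \text{ for all }i\Big\}.\tag{3}$$

The minimizer is denoted $\mathcal G_\alpha(\theta)$, and the safe gradient flow is $\theta'=\mathcal G_\alpha(\theta)$. The next two assumptions are those of [18], with the first written in its equivalent Slater form.

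**Assumption 1 (Constraint qualification).** At each $\theta$, the matrix $H=\partial h/\partial\theta$ has full row rank, and some $\xi$ satisfies $H\xi+\alpha h=0$ and $\nabla g_i^\top\xi+\alpha g_i<0$ for all $i$.

**Assumption 2 (Unique KKT point).** Program (2) has a unique solution $\theta^*$, which is its only KKT point.

Under such a qualification, QP solutions need not be Lipschitz in the data [13]. We use only continuity.

**Proposition 3 (Properties of $W$).** Let Assumption 1 hold and let $\mathcal K$ be compact.

i) There are $\kappa,M>0$ such that, for each $\theta\in\mathcal K$ and $\|u\|_\infty\le\kappa$, some $\xi$ with $\|\xi\|\le M$ satisfies $H\xi+\alpha h=u$ and $\nabla g_i^\top\xi+\alpha g_i\le-\kappa$ for all $i$.

ii) $W$ and $\mathcal G_\alpha$ are continuous. They are also continuous functions of the QP data $(\nabla f,\nabla g,H,g,h)$ near the true data.

iii) There is $K$ such that $W\le Kv$ on $\mathcal K$. A feasible point has $W=0$ if and only if it is a KKT point.

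*Proof.* Let $\xi_0$ be a Slater vector at some point. For nearby data and small $u$, put

$$\xi=\xi_0+H^\top(HH^\top)^{-1}(u-H\xi_0-\alpha h).$$

This vector is close to $\xi_0$, solves $H\xi+\alpha h=u$, and preserves the strict inequalities. A finite cover of $\mathcal K$ gives i).

Slater vectors are dense in the feasible set of (3), so the same construction with $u=0$ shows that $W$ is upper semicontinuous in the data. Along a convergent sequence of data the minimizers are therefore bounded. Each of their limit points is feasible and optimal for the limiting QP. Uniqueness of the minimizer gives ii).

If $v>0$, take $\xi$ from i) with $u=-\kappa h/v$, and let $\tau=\alpha v/(\alpha v+\kappa)$. Since $\tau\kappa=(1-\tau)\alpha v$, the vector $\tau\xi$ is feasible in (3). Hence $W\le\tau(M\|\nabla f\|+M^2/2)\le Kv$. If $v=0$, then $\xi=0$ is feasible. Thus $W\le0$, with equality exactly when $0$ is optimal. The optimality conditions of (3) at $0$ are the KKT conditions of (2). ∎

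Let $\lambda\in\mathbb R^N_{\ge0}$ and $P=\nabla f+\sum_i\lambda_i\nabla c_i$. Expanding $\|P+\xi\|^2\ge0$ gives, for every $\xi$,

$$\alpha\lambda^\top c-\tfrac12\|P\|^2\le\nabla f^\top\xi+\tfrac12\|\xi\|^2+\sum_i\lambda_i(\nabla c_i^\top\xi+\alpha c_i).\tag{4}$$

In particular, the left side is at most $W$. By QP duality, its maximum over $\lambda\ge0$ equals $W$.

### B. Growth and Stability

**Assumption 3 (Osgood growth).** For each $r>0$, the restriction of $f$ to $\mathcal C_r$ has compact sublevel sets, and

$$W\le\varphi(f)\,v\ \text{ on }\mathcal C_r,\qquad\int_0^\infty\frac{dz}{\varphi(z)}=\infty,$$

for some continuous nondecreasing $\varphi:\mathbb R\to[1,\infty)$ that may depend on $r$.

By Proposition 3, this holds whenever all $\mathcal C_r$ are compact, as in the example of [18].

It also covers the unbounded problems of [19]. There $m=1$, $l=0$, and the sublevel sets are compact by hypothesis. On $\{0\le g\le r\}$, outside a ball, one has $\|\nabla g\|\ge\gamma_1>0$ and $-\nabla f^\top\nabla g\le\gamma_2\|\nabla f\|\|\nabla g\|$ with $0\le\gamma_2<1$. Hence $\|P\|^2\ge(1-\gamma_2^2)\gamma_1^2\lambda^2$, and duality bounds $W$ there by a constant times $v^2$. A constant $\varphi$ therefore works.

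The compactness hypothesis of [18] allows some $\mathcal C_r$ to be unbounded. It implies the following condition, which we treat as an alternative.

**Assumption 4 (Compact levels).** For every $\bar\theta$, the set $\{\theta:c(\theta)\le[c(\bar\theta)]_+\}$ is compact.

**Definition 1.** For $\rho\ge0$, a *$\rho$-arc* is a pair of locally Lipschitz functions $x(s)\in\mathbb R^n$ and $B(s)\ge0$, on an interval starting at $0$, such that $Y=f(x)+B$ satisfies

$$v(x)\le\rho e^{-\alpha s},\qquad Y'\le W(x)-\tfrac\alpha4B+\rho e^{-\alpha s}.\tag{5}$$

**Proposition 4 (Boundedness and convergence).** Let Assumption 1 hold.

i) Under Assumption 3, for each $\Delta$ there is $M$ such that $\|x(0)\|+B(0)+\rho\le\Delta$ implies $\|x\|+B\le M$ along the arc. Assumption 3 is not needed for arcs with $x$ in a given compact set.

ii) Under Assumption 2, for each $M$ there is $\beta_M\in\mathcal{KL}$ such that arcs on $[0,\infty)$ with $\|x\|+B\le M$ and $\rho\le M$ satisfy
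$$\|x(s)-\theta^*\|\le\beta_M(\|x(0)-\theta^*\|+B(0)+\rho,\ s).$$

iii) Under Assumption 4, for each $\Delta$ there is $\delta^*>0$ such that the continuous curves that start at some $\|\theta_0\|\le\Delta$ and obey $c_i\le[c_i(\theta_0)]_++\delta^*$ for all $i$ are uniformly bounded.

*Proof.* i) Take $\varphi$ for $r=\Delta$. In the compact case, take a constant $\varphi$ from Proposition 3. Since $f(x)\le Y$, we have $Y'\le2\Delta\varphi(Y)e^{-\alpha s}$, so

$$\int_{Y(0)}^{Y(s)}\frac{dz}{\varphi(z)}\le\frac{2\Delta}{\alpha}.$$

Thus $Y$ is uniformly bounded above. This confines $x$ to a compact set and then bounds $B=Y-f(x)$.

ii) Put $z=\rho e^{-\alpha s}$. The triple $(x,B,z)$ lies in the compact set

$$\mathcal Z=\{B\ge0,\ \|x\|+B\le M,\ v(x)\le z\le M\}.$$

Choose $K$ with $W\le Kv$ for $\|x\|\le M$, and define

$$U=f(x)-f(\theta^*)+B+\tfrac{K+2}{\alpha}z,\qquad Q=Kv(x)-W(x)+\tfrac\alpha4B+z.$$

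By (5), $U'\le-Q\le0$. The continuous function $Q$ vanishes on $\mathcal Z$ only at $(\theta^*,0,0)$, where $U=0$. So $Q$ has a positive lower bound on $\mathcal Z\cap\{U\ge\epsilon\}$ for each $\epsilon>0$.

Every arc therefore enters $\mathcal Z_\epsilon=\mathcal Z\cap\{U\le\epsilon,\ z\le\epsilon\}$ within a uniform time and stays there. Arcs with small $\|x(0)-\theta^*\|+B(0)+\rho$ start there. Since $\theta^*$ is the unique minimizer, the compact sets $\mathcal Z_\epsilon$ shrink to $(\theta^*,0,0)$ as $\epsilon\to0$. Proposition 1 applies.

iii) Given $\bar\theta$, choose a sphere strictly enclosing the set in Assumption 4. On the sphere, $\max_i(c_i-[c_i(\bar\theta)]_+)$ has a positive minimum. Curves starting near $\bar\theta$ cannot reach the sphere if $\delta^*$ is small. Finitely many such neighborhoods cover $\{\|\theta_0\|\le\Delta\}$. ∎

**Theorem 1 (Global stability of the flow).** Let Assumptions 1 and 2 hold, together with Assumption 3 or 4. Then there is $\beta\in\mathcal{KL}$ such that all maximal solutions of $\theta'=\mathcal G_\alpha(\theta)$ are complete and satisfy $\|\theta(s)-\theta^*\|\le\beta(\|\theta(0)-\theta^*\|,s)$.

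*Proof.* Solutions exist by continuity. Along them $c_i'\le-\alpha c_i$ and $f'\le W$, so they are arcs with $B=0$ and $\rho=v(\theta(0))$. Part i) or iii) of Proposition 4 bounds them uniformly over bounded initial sets. Part ii) and Proposition 1 finish the proof. ∎

### C. Sharpness of the Growth Condition

For unbounded feasible sets, [18] suggests using radial unboundedness of a penalty function. That alone is insufficient, and the integral condition in Assumption 3 is the exact threshold.

**Theorem 2 (Obstruction for all algorithms).** Let $\varphi:\mathbb R\to[1,\infty)$ be continuous and nondecreasing, with $I=\int_0^\infty dz/\varphi(z)<\infty$. There is a planar program with one inequality and a convex, radially unbounded objective such that:

i) Assumptions 1 and 2 hold, and $W\le K_r\varphi(f)v$ on each $\mathcal C_r$, for some constant $K_r$.

ii) For some $\theta_0$, every continuous curve from $\theta_0$ with $g\le g(\theta_0)+3$ has $g>1$ at all times.

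*Proof.* The function

$$q(y)=\frac1{1+y^2}+|y|^3\int_{y^4-1}^{y^4}\frac{dz}{\varphi(z)}$$

is positive, even, locally Lipschitz and integrable. Let $\bar q=\int_0^\infty q$ and $\zeta(y)=\bar q^{-1}\int_0^yq\in(-1,1)$. Define

$$f=(\theta_1+3)^2+\theta_2^4,\qquad g=(\theta_1-1)^2(\theta_1+2)+2+\zeta(\theta_2).$$

Assumption 1 holds because $\partial g/\partial\theta_2>0$. The only critical point of $f$ is $(-3,0)$, and it is feasible. On $\{g=0\}$ we have $-3<\theta_1<-2$, so $\partial f/\partial\theta_1$ and $\partial g/\partial\theta_1$ are both positive. Hence there is no other KKT point.

The vector $\xi=(0,-\alpha\bar qv/q(\theta_2))$ is feasible in (3). Monotonicity of $\varphi$ gives $z\le I\varphi(z)$ for $z\ge0$, and

$$|y|^3/q(y)\le\varphi(y^4),\qquad q(y)^{-2}\le2(1+y^4)\le2(1+I)\varphi(y^4).$$

Substituting $\xi$ in (3) proves i).

For ii), take $\theta_0=(1,0)$, where $g=2$. On the line $\theta_1=-1$ we have $g>5$. The curve therefore stays in $\{\theta_1>-1\}$, where $g>1$. ∎

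## IV. Extremum Seeking

### A. Design

The states of Envelope ES are the input $\theta\in\mathbb R^n$, moving bounds $\psi\in\mathbb R^N$, and a clock $s$. The design constants are $a,k,\alpha,\delta>0$, a number $b\ge0$, and distinct frequencies $\omega_1,\dots,\omega_n>0$. From the measurements $f(\theta)$ and $c(\theta)$, form

$$\sigma=\psi-c(\theta),\qquad\mu=\delta e^{-\alpha s},\qquad B=\sum_i\frac{\mu^2}{\sigma_i},\qquad J=f(\theta)+B,$$

$$D=\Big(1+\frac1\mu+\sum_i\frac1{\sigma_i}\Big)^{-1},\qquad A=a\,e^{-b\sqrt{1+\|\theta\|^2}}D^3.$$

The dynamics are

$$\begin{aligned}
\dot\theta_p&=A\sqrt{2\omega_p}\cos(\omega_pt+kJ),\qquad p=1,\dots,n,\\
\dot\psi&=-\alpha kA^2(\psi+\sigma/2),\\
\dot s&=kA^2,
\end{aligned}\tag{6}$$

with $\theta(t_0)=\theta_0$, $\psi_i(t_0)=c_i(\theta_0)+\delta$ and $s(t_0)=0$.

The vector field is locally Lipschitz on the open set $\{\sigma>0\}$, and solutions are taken in this set. The update rates obey the known bound $|\dot\theta_p|\le a\sqrt{2\omega_p}$. The factor $D^3$ makes averaging accurate near a wall and for large $s$. The term $\sigma/2$ eventually pulls the inequality bounds below zero.

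**Naming conventions:** The clock $s$ replaces the slow time $k\omega_{\rm f}(t-t_0)$ of [18]. All guarantees for (6) concern the applied input, including its oscillation.

### B. Analysis

Since $\dot s>0$, we may use $s$ as time. From $\psi'\le-\alpha\psi$ we obtain, for as long as the solution exists,

$$c_i(\theta)<\psi_i\le(c_i(\theta_0)+\delta)e^{-\alpha s}.\tag{7}$$

Let $L\ge1$ be a continuous function such that, on the closed unit ball about $\theta$, the number $L(\theta)$ bounds $|c_i|$, $\|\nabla c_i\|$, $\|\nabla f\|$ and the Lipschitz constants of $\nabla c_i$ and $\nabla f$. Such a function always exists, and the law does not use it. Put

$$\chi=a\,e^{-b\sqrt{1+\|\theta\|^2}}L(\theta)^2,\qquad\lambda_i=\frac{\mu^2}{\sigma_i^2},\qquad P=\nabla_\theta J=\nabla f+\sum_i\lambda_i\nabla c_i.$$

Note that $L^2A=\chi D^3$ and $D\le\min\{1,\mu,\sigma_i\}$. A tilde will mean that a quantity is evaluated at a point $x$ instead of $\theta$, with the same $\psi$ and $\mu$.

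**Proposition 5 (Averaging up to the walls).** Let $r\ge v(\theta_0)+\delta$. There are $\epsilon_0\in(0,1]$ and $C$, depending only on $r,n,N,\alpha,k,b$ and the frequencies, with the following property. On any interval where $\chi D\le\epsilon_0$, there is a locally Lipschitz curve $x$ such that

$$\|x-\theta\|\le D,\qquad|\tilde\sigma_i-\sigma_i|\le\sigma_i/3,\tag{8}$$

$$\|x'+\tilde P\|\le\tfrac18\|\tilde P\|+C\chi\mu,\tag{9}$$

$$\tilde J'\le\alpha\tilde\lambda^\top c(x)-\tfrac34\|\tilde P\|^2-\tfrac\alpha4\tilde B+C\chi^2\mu^2.\tag{10}$$

*Proof.* Constants in $O(\cdot)$ have the dependence stated above. We use $D\le\mu\le r$ and $\chi D\le1$, which gives $L^2A\le D^2\le1$.

*Derivative bounds.* Since $-L\le c_i<\psi_i\le r$, the dynamics give

$$\dot\theta=O(A),\quad\dot\psi=O(LA^2),\quad\dot\mu=O(\mu A^2),\quad\dot\sigma=O(LA).$$

It follows that

$$\dot D=O(LA),\qquad\dot A=O(LA^2/D),\qquad\dot\lambda_i=O(\lambda_iLA/D).$$

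Define

$$E=\nabla_\theta\ln A=-\frac{b\theta}{\sqrt{1+\|\theta\|^2}}-3D\sum_i\frac{\nabla c_i}{\sigma_i^2}.$$

Using $\max\{1,\lambda_i\}\le\mu^2/D^2$, we find

$$P=O(L\mu^2/D^2),\quad\dot P=O(\chi\mu^2),\quad E=O(L/D),\quad\dot E=O(\chi D).$$

The contributions of $\dot\psi$ and $\dot\mu$ to $\dot J$ and to $\dot A/A$ are $O(LA^2/D^2)$. Therefore

$$\dot J=P^\top\dot\theta+O(\chi DA),\qquad\dot A/A=E^\top\dot\theta+O(\chi DA).\tag{11}$$

If $Z$ is any component of $A^2P$ or $A^2E$, these bounds yield

$$Z=O(\chi DA),\qquad\dot Z=O(\chi\mu A^2),\qquad Z\dot J=O\big(\chi DA^2(1+\|P\|)\big).\tag{12}$$

*Removing the oscillation.* Let $\phi_p=\omega_pt+kJ$. The product rule gives

$$\dot\theta_p=\sqrt{\frac2{\omega_p}}\Big[\frac d{dt}(A\sin\phi_p)-\dot A\sin\phi_p-kA\dot J\cos\phi_p\Big].$$

By (11), the last two terms contribute

$$-2A^2\sum_q\sqrt{\omega_q/\omega_p}\,\cos\phi_q\,(E_q\sin\phi_p+kP_q\cos\phi_p)+O(\chi DA^2).$$

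Expanding the trigonometric products turns the first term into $-kA^2P_p$ plus constant multiples of terms $Z\cos\Phi$. Up to a constant shift, $\Phi$ is either $\phi_p+\phi_q$, or $\phi_p-\phi_q$ with $q\ne p$. Thus $\dot\Phi=\varpi+jk\dot J$, with a constant $\varpi\ne0$ and $j\in\{0,2\}$, and

$$\varpi Z\cos\Phi=\frac d{dt}(Z\sin\Phi)-\dot Z\sin\Phi-jkZ\dot J\cos\Phi.$$

Collect the functions under $d/dt$, with their coefficients, into a vector $w=O(A)$. Set $x=\theta-w$. Using (12) and dividing by $\dot s=kA^2$, we get

$$x'=-P+O(\chi\mu+\chi D\|P\|).$$

For small $\epsilon_0$ we have $\|w\|\le D/(3L)$, which proves (8). It follows that

$$\tilde P-P=O(L^2\mu^2D^{-3}\|w\|)=O(\chi\mu^2).$$

Decreasing $\epsilon_0$ once more gives (9).

*Dissipation.* The chain rule gives

$$\tilde J'=\tilde P^\top x'+\alpha\tilde\lambda^\top(\psi+\sigma/2)-2\alpha\tilde B.$$

We have $\psi=c(x)+\tilde\sigma$, $\sigma\le\frac32\tilde\sigma$ and $\tilde\lambda^\top\tilde\sigma=\tilde B$. So the last two terms total at most $\alpha\tilde\lambda^\top c(x)-\frac\alpha4\tilde B$. By (9) and Young's inequality, $\tilde P^\top x'\le-\frac34\|\tilde P\|^2+O(\chi^2\mu^2)$. This proves (10). ∎

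Suppose also that $\chi\le\bar\chi$ on the interval. Then (4), (7), (8) and (10) show that $(x,\tilde B)$, with the clock shifted to start at zero, is a $\rho$-arc for

$$\rho=v(\theta_0)+\delta+C\bar\chi^2\delta^2.\tag{13}$$

The following condition bounds $\chi$ on unbounded sets.

**Assumption 5 (Derivative growth).** The function $L$ can be chosen so that, for each $r$, $e^{-b\|\theta\|}L(\theta)^2\to0$ as $\|\theta\|\to\infty$ within $\mathcal C_r$.

This holds for every $b>0$ if $L$ grows polynomially, as it does for polynomial programs. If all $\mathcal C_r$ are compact, Assumption 1 implies Assumptions 3 and 5 for every $\alpha>0$ and $b\ge0$.

**Theorem 3 (Globally convergent and exactly constrained).** Fix any $a,k>0$ and any distinct positive frequencies, and let Assumptions 1, 3 and 5 hold. For every $t_0$, every $\theta_0\in\mathbb R^n$ and every $\delta>0$, the solution of (6) exists on $[t_0,\infty)$, the input $\theta$ is bounded, and $s(t)\to\infty$. Moreover:

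i) For all $t\ge t_0$ and all $i,j$,
$$g_i(\theta(t))<(g_i(\theta_0)+\delta)e^{-\alpha s(t)},\qquad\big|h_j(\theta(t))-h_j(\theta_0)e^{-\alpha s(t)}\big|<\delta e^{-\alpha s(t)}.$$
In particular, an inequality with $g_i(\theta_0)\le-\delta$ is never violated.

ii) Every limit point of $\theta(t)$ is a KKT point of (2).

iii) After a finite time, $g_i(\theta(t))<0$ for all $i$.

iv) If Assumption 2 also holds, there is $\beta\in\mathcal{KL}$, independent of $t_0$, $\theta_0$ and $\delta$, such that
$$\|\theta(t)-\theta^*\|\le\beta\big(\|\theta_0-\theta^*\|+\delta,\ s(t)\big).$$

*Proof.* Fix $\Delta$ and consider all solutions with $\|\theta_0\|+\delta\le\Delta$. Choose one $r\ge v(\theta_0)+\delta$ for all of them. By (7) they stay in $\mathcal C_r$, where Assumption 5 gives a bound $\chi\le\bar\chi$.

*Step 1: a uniform bound.* At a time when $\chi D\ge\epsilon_0$, the input lies in $\mathcal C_r\cap\{\chi\ge\epsilon_0\}$, which is compact by Assumption 5. Also $B\le\mu^2/D\le r^2\bar\chi/\epsilon_0$. Hence $\|\theta\|+B$ is uniformly bounded at such times. It is also uniformly bounded at $t_0$, where $B=N\delta$.

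For any other time $t$, let $t_1<t$ be the last time with $\chi D\ge\epsilon_0$, or $t_1=t_0$ if there is none. Proposition 5 applies on $[t_1,t]$. It gives an arc whose initial values and parameter $\rho$ are uniformly bounded. Proposition 4 i) and (8) now give a constant $M$ such that, throughout the interval of existence,

$$\|\theta\|+B\le M,\qquad\chi\le\bar\chi.\tag{14}$$

The remaining steps use Assumptions 3 and 5 only through (14).

*Step 2: completeness.* We have $\dot s\le ka^2$ and $\sigma_i\ge\mu^2/M$, and $\psi$ is bounded by (7). On bounded time intervals the state thus remains in a compact subset of $\{\sigma>0\}$. The solution is therefore complete, and (7) gives i).

Next, $1/D\le(r^2+r+M)/\mu^2$, so $\dot s$ is at least a positive constant times $\mu^{12}$. Integration gives $\kappa_1>0$ such that

$$e^{-\alpha s(t)}\le\big(1+\kappa_1\delta^{12}(t-t_0)\big)^{-1/12}.\tag{15}$$

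Hence $s\to\infty$. Choose $s_0\ge0$ with $\bar\chi re^{-\alpha s_0}\le\epsilon_0$. Proposition 5 applies on all of $[s_0,\infty)$. There $x$ and $\tilde J$ are bounded, and $\|x-\theta\|\le\mu$.

*Step 3: limit points.* Choose $K$ with $W\le Kv$ on a compact set containing $x$. By (4), (7) and (10), for some constant $C_1$,

$$\tilde J'\le-(Kv-W)(x)-\tfrac14\|\tilde P\|^2+C_1e^{-\alpha s}.$$

So the nonnegative functions $(Kv-W)(x)$ and $\|\tilde P\|^2$ are integrable on $[s_0,\infty)$. By (9), $x'$ is square integrable, and hence $x$ is uniformly continuous. Barbalat's lemma gives $(Kv-W)(x(s))\to0$. Since also $v(x(s))\to0$, every limit point is feasible and has $W=0$. Proposition 3 proves ii).

*Step 4: finite-time feasibility.* Apply (4) at $x$, with $\lambda=\tilde\lambda$ and the vector $\xi$ of Proposition 3 i) for $u=0$. The equality rows contribute nothing to the sum. By (10), there is $C_2>0$ with

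$$\tilde J'\le C_2-\kappa\tilde\lambda_i,\qquad i=1,\dots,m.$$

Since $\tilde J$ is bounded, the mean of $\tilde\lambda_i$ over $[s_0,s_0+T]$ is at most some $C_3$ for all $T\ge1$. Jensen's inequality gives

$$\int_{s_0}^{s_0+T}\tilde\lambda_i^{-1/2}\,ds\ge TC_3^{-1/2}.$$

By (8), $\sigma_i\ge\frac34\tilde\sigma_i=\frac34\mu\tilde\lambda_i^{-1/2}$. Therefore

$$(e^{\alpha s}\psi_i)'=-\tfrac\alpha2e^{\alpha s}\sigma_i\le-\tfrac38\alpha\delta\,\tilde\lambda_i^{-1/2}.$$

Thus $e^{\alpha s}\psi_i\to-\infty$, and $g_i<\psi_i$ proves iii).

*Step 5: the $\mathcal{KL}$ bound.* We apply Proposition 1 to $\|\theta-\theta^*\|$ as a function of $s$, with size $R=\|\theta_0-\theta^*\|+\delta$. Uniform boundedness is (14). Uniform convergence follows from Proposition 4 ii) on $[s_0,\infty)$ and from $\|x-\theta\|\le\mu$.

For the last condition, use the constants for $\Delta=\|\theta^*\|+1$. If $R$ is small, then $\chi D\le\bar\chi\delta\le\epsilon_0$ at all times, so the arc starts at $s=0$. We have $\|x(0)-\theta^*\|\le R$ and $\tilde B(0)\le\frac32N\delta$, and (13) tends to zero with $R$. Proposition 4 ii) gives $\sup_s\|\theta-\theta^*\|\to0$ as $R\to0$. ∎

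Under the other hypotheses, including those of [18], one small constant is enough for the same exact conclusions.

**Corollary 1 (One small constant).** Let Assumption 1 hold. For each $\Delta$, the conclusions of Theorem 3 hold for $\|\theta_0\|+\delta\le\Delta$ in either of the following cases:

i) Assumption 3 holds and $a\le a^*(\Delta)$.

ii) Assumption 4 holds and $\delta\le\delta^*(\Delta)$, with $a$ fixed arbitrarily.

Both thresholds are positive, and $\beta$ does not depend on $\Delta$.

*Proof.* It suffices to establish (14).

In case i), recall that $C$ and $\epsilon_0$ do not depend on $a$. For as long as $\chi\le\epsilon_0$, Proposition 4 i) gives $\|x\|+\tilde B\le M_1$, with $M_1\ge\Delta$ independent of $a$. Choose $a^*$ so that $\chi\le\epsilon_0$ on $\{\|\theta\|\le M_1+2\}$. By (8), $\|\theta\|\le M_1+1$ until the input leaves this ball, so it never leaves.

In case ii), (7) and Proposition 4 iii) confine $\theta$ to a compact set. Step 1 then applies with the compact case of Proposition 4 i).

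Finally, round $\Delta$ up to an integer and take the thresholds nonincreasing. Solutions of bounded size then belong to finitely many of these families, so Step 5 gives a single $\beta$. ∎

The clock can also be made to follow real time. Take $t_0=0$ and $T\in(0,\infty]$. Multiply the right sides of (6) by $\Omega$, and replace $t$ in the phases by a state $\tau$ with $\dot\tau=\Omega$ and $\tau(0)=0$. Set $\Omega=1/(kA^2)$ for $t<T$, and $\Omega=1$ afterwards.

**Corollary 2 (Assigned rate).** Theorem 3 and Corollary 1 hold for this law, and $s(t)=t$ for $t<T$. If $T$ is finite, $\Omega$ is bounded. Under Assumption 2, given $\Delta,\nu>0$, any sufficiently small $\delta$ and then any sufficiently large finite $T$ also give

$$\|\theta(t)-\theta^*\|\le\beta(2\|\theta_0-\theta^*\|,t)+\nu,\qquad c_i(\theta(t))\le c_i(\theta_0)e^{-\alpha t}+2\delta,$$

for all $t\ge0$ and $\|\theta_0-\theta^*\|\le\Delta$.

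*Proof.* The new law traverses the same curve, along which $s$ increases to infinity. By Step 2, $A$ is bounded below on bounded intervals of $s$. Choose $\delta$ and $T$ so that $\beta(2\delta,0)+\beta(2\Delta,T)\le\nu$ and $|c_i(\theta_0)|e^{-\alpha T}\le\delta$ on the initial set. The estimates follow from i) and iv), because $s(t)=t$ before $T$ and $s(t)\ge T$ afterwards. ∎

Thus (1) is recovered in real time, with bounded frequencies and with exact convergence retained. For $T=\infty$, the envelopes decay as $e^{-\alpha t}$ with no residual, at the cost of unbounded frequencies.

*Comments on local qualification:* Parts i)–iii) of Theorem 3 use Assumption 1 only on $\mathcal C_r$ with $r=v(\theta_0)+\delta$, since both $\theta$ and $x$ remain there. They therefore cover, for instance, any objective on the sphere $h=\|\theta\|^2-1=0$, provided $|h(\theta_0)|+\delta<1$.

### C. GMC-ES on Unbounded Feasible Sets

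We return to the law of [18]. Its input is $\theta=\hat\theta+S(t)$, where $S_p=a\sin\omega_pt$ with distinct positive frequencies. For each $y\in\{f,g_i,h_j\}$,

$$\dot\eta_y=-\omega_{\rm f}(\eta_y-y(\theta)),\qquad\dot G_y=-\omega_{\rm f}\Big(G_y-\frac2{a^2}(y(\theta)-\eta_y)S\Big),\qquad\dot{\hat\theta}=k\omega_{\rm f}\hat{\mathcal G}_\alpha.$$

Here $\hat{\mathcal G}_\alpha$ solves (3) with $(y,\nabla y)$ replaced by $(\eta_y,G_y)$. In this subsection, $s=k\omega_{\rm f}(t-t_0)$. Unlike [18], we start the value filters at the first measurement and require a bound on $G_f(t_0)$.

**Theorem 4 (Practical guarantees without compactness).** Under the hypotheses of Theorem 1, for any $\Delta,\nu>0$ there is $\epsilon>0$ with the following property. Let $0<k\le a\le\epsilon$ and $0<\omega_{\rm f}\le\epsilon$. At $t_0$, let $\|\hat\theta-\theta^*\|\le\Delta$, $\|G_f\|\le\Delta$, $\eta_y=y(\theta)$ for all $y$, and $\|G_y-\nabla y(\theta)\|\le\epsilon$ for each constraint. Then the QP stays feasible, all maximal solutions are complete, and

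$$\|\hat\theta(t)-\theta^*\|\le\beta(\|\hat\theta(t_0)-\theta^*\|,s)+\nu,\qquad c_i(\theta(t))\le c_i(\theta(t_0))e^{-\alpha s}+\nu,$$

with $\beta$ from Theorem 1.

*Proof.* Assume $\nu\le1$. Let $\mathcal K$ be the closed ball of radius $\beta(\Delta,0)+2$ about $\theta^*$. Put $C_0=\Delta+\max_{\mathcal K}\|\nabla f\|+1$ and $E_y=G_y-\nabla y(\hat\theta)$, and fix $\gamma\in(0,\nu/2]$.

The vector $\hat{\mathcal G}_\alpha$ is the projection of $-G_f$ onto a convex set, so it is nonexpansive in $G_f$. By Proposition 3 there is $\gamma_1>0$ such that, if $\hat\theta\in\mathcal K$ and the constraint estimates have errors at most $\gamma_1$, then $\hat{\mathcal G}_\alpha$ is well defined and continuous, and

$$\|\hat{\mathcal G}_\alpha-\mathcal G_\alpha(\hat\theta)\|\le\gamma/2+\|E_f\|.$$

Consider the largest interval on which these conditions and $\|E_f\|\le C_0$ hold. Constants below are independent of $\gamma$ and $\epsilon\le1$. On this interval $\dot{\hat\theta}=O(a\omega_{\rm f})$.

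The scaled error $u_y=(\eta_y-y(\hat\theta))/a$ starts at $O(1)$ and obeys $\dot u_y=-\omega_{\rm f}(u_y+O(1))$. Hence $u_y=O(1)$ and $\dot u_y=O(\omega_{\rm f})$. Taylor expansion gives

$$\dot E_y=-\omega_{\rm f}E_y+\omega_{\rm f}\Big[\Big(\frac{2SS^\top}{a^2}-I\Big)\nabla y(\hat\theta)-\frac{2S}{a}u_y+O(a)\Big].$$

The first two terms in brackets are sums of sinusoids of nonzero frequency. Their coefficients are $O(1)$, with derivatives $O(\omega_{\rm f})$. Variation of constants and integration by parts give

$$\|E_y(t)\|\le\|E_y(t_0)\|e^{-s/k}+O(a+\omega_{\rm f}).$$

For small $\epsilon$, all estimation errors thus remain strictly within their bounds, and

$$\hat\theta'=\mathcal G_\alpha(\hat\theta)+d_1+d_2,\qquad\|d_1\|\le\gamma,\qquad\|d_2\|\le C_0e^{-s/k},\qquad C_0k\le\gamma.$$

The curve $\hat\theta-\int_0^sd_2$ solves the inclusion in Proposition 2. For $\gamma$ small enough, that proposition with tolerance $\nu/2$ gives the first estimate. So $\hat\theta$ stays in the interior of $\mathcal K$, and the interval is unbounded.

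Finally, integrate $c_i(\hat\theta)'\le-\alpha c_i(\hat\theta)+O(\|d_1\|+\|d_2\|)$ and use $c_i(\theta)-c_i(\hat\theta)=O(a)$. This gives the second estimate with error $O(\gamma+a)$, which is at most $\nu$ when $\gamma$ and then $\epsilon$ are small. ∎

## V. 2D Example

Take

$$f=\theta_1^2+\theta_2^2,\qquad g=1-\theta_1,\qquad h=\theta_2-\sin\theta_1.$$

The feasible set is an unbounded nonconvex curve, so the theorems of [16], [18], [19] do not apply.

*Checking the assumptions:* The constraint gradients are linearly independent everywhere, which gives Assumption 1. The vector $\xi=\alpha([g]_+,\ [g]_+\cos\theta_1-h)$ is feasible in (3), and $\|\xi\|\le3\alpha v$. Hence $W\le(6\alpha\sqrt f+5\alpha^2r)v$ on $\mathcal C_r$, and Assumption 3 holds for every $\alpha$. Since $L$ can be chosen to grow linearly, Assumption 5 holds for every $b>0$.

*The optimizer:* Multiplying the stationarity condition by the tangent $(1,\cos\theta_1)$ shows that the multiplier of $g$ is $2\theta_1+\sin2\theta_1$. This is positive on the feasible set, so $g$ is active at any KKT point. The only one is therefore $\theta^*=(1,\sin1)$.

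By Theorem 3, $\theta(t)\to\theta^*$ from every initial point, for all positive $a,b,k,\alpha,\delta$ and any two distinct positive frequencies. From $\theta_0=(3,\sin3)$ with $\delta=0.01$, for example, the input satisfies $\theta_1(t)>1$ and $|h(\theta(t))|<0.01\,e^{-\alpha s(t)}$ at all times.

## VI. Conclusion

Envelope ES turns the semiglobal practical guarantees for multi-constraint ES into global and exact ones, without problem-dependent tuning. The Osgood condition extends both this law and GMC-ES to unbounded feasible sets, and it is sharp. The results concern static maps with exact measurements. At fixed frequencies, our bound (15) on the decay of the envelopes is only algebraic. Faster rates in that regime, and the effect of noise, remain open.
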